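# How Fast May the Penalty Vanish? The Critical Exponent of SUN-DSBO

Claude

*Autonomous unpublished manuscript*

**Abstract.** SUN-DSBO is a method for decentralized stochastic bilevel optimization that multiplies the upper-level objective by a vanishing weight $\mu_k=\mu_0(k+1)^{-p}$. Its convergence theorems require $p<1/4$, but their proofs do not use this condition. We determine the true range. If the lower-level Hessian is $\nu$-Hölder and a constraint qualification holds, the averaged KKT residual is guaranteed to vanish exactly when $p<(1+\nu)/4$. At and above this value, gradient noise can build a barrier that holds the iterates at a nonstationary point. Hence $1/4$ cannot be raised under the original assumptions, while Lipschitz Hessians permit every $p<1/2$. In that case $p=1/6$ gives $O(n^{-1}\epsilon^{-6})$ samples per agent without lower-level convexity, improving the known $O(n^{-1}\epsilon^{-7})$ bound for strongly convex lower levels. We also identify what the method optimizes once the weight is too small.

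## 1 Introduction

In decentralized stochastic bilevel optimization, $n$ agents on a network hold private functions $f_i,g_i$ and sample their gradients. They minimize $F=\frac1n\sum_i f_i$ over pairs $(x,y)$ in which $y$ minimizes $G(x,\cdot)=\frac1n\sum_i g_i(x,\cdot)$. The SUN-DSBO framework of Ma et al. (2026) addresses the relaxation

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad \nabla_yG(x,y)=0, \tag{1}$$

which is exact when $G(x,\cdot)$ is convex. Following Liu et al. (2024), it uses the penalty

$$\Psi_\mu=\mu F+G-V_\gamma,\qquad V_\gamma(x,y)=\min_\theta\Big\{G(x,\theta)+\tfrac1{2\gamma}|\theta-y|^2\Big\}.$$

For $\mu_k=\mu_0(k+1)^{-p}$ with $p\in(0,1/4)$, Ma et al. bound the average of $\mathbb E|\nabla\Psi_{\mu_k}|^2$ over $K$ iterations by $O((nK)^{-1/2})$. This bound does not involve $p$. Yet $p$ must matter, since a method whose weight vanishes very quickly hardly sees $F$. We therefore ask:

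*How fast may the weight vanish before SUN-DSBO stops solving (1), and what does it solve afterwards?*

### 1.1 First attempt: rescaling the certificate

The objective enters $\nabla\Psi_\mu$ with the factor $\mu\approx K^{-p}$. A bound $|\nabla\Psi_\mu|\lesssim K^{-1/4}$ is therefore informative only when $p<1/4$.

This observation concerns the certificate and leaves the behavior of the algorithm open. The quantity $K^{-1/4}$ measures fluctuations *across* the feasible set, whereas progress on $F$ takes place *along* it, where fluctuations may cancel. We show that the part which survives has order $K^{-(1+\nu)/4}$ in the worst case.

### 1.2 Main contributions

- **The critical exponent is $(1+\nu)/4$.** Below it, both variants of SUN-DSBO reach approximately feasible KKT points of (1) (Theorem 3.4). At or above it, both fail on a two-dimensional problem with identical agents and a strongly convex lower level (Theorem 3.6).
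- **A better complexity for the unchanged algorithm.** With a Lipschitz Hessian, $O(n^{-1}\epsilon^{-6})$ single-sample iterations suffice under bounded variance (Corollary 3.5).
- **The implicit objective.** For smooth problems we compute the force that replaces $\nabla F$ (Theorem 3.7). With a fixed step size it eventually takes over for every $p>0$. The resulting error need not vanish with the step size (Section 4).

**Related works.** The closest complexity result is that of Wang et al. (2024), who obtain $O(n^{-1}\epsilon^{-7})$ for a fully first-order decentralized method. It is the best such bound we know under bounded variance. They need a strongly convex lower level and a warm start. We need neither, but we take $f_i$ Lipschitz in $(x,y)$ rather than in $y$.

For a single agent and a strongly convex lower level, the exponent $7$ of Kwon et al. (2023) was reduced to $6$ by Chen et al. (2025). Single-loop methods were developed by Gu et al. (2026a) and Chen et al. (2026), and Gu et al. (2026b) prove an $\Omega(\epsilon^{-6})$ lower bound. Niu et al. (2024) bound the effect of heterogeneity on a deterministic penalty method from above. Sarkar and Aggarwal (2026) find a different regularity-dependent threshold, for rates in two-time-scale stochastic approximation. Solutions of (1) can be lower-level saddle points (Zhang et al., 2026), an issue we do not address.

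Our proofs borrow the multiplier function of Fletcher (1970), the minimax potential of Yang et al. (2020), and the perturbed test functions of Papanicolaou et al. (1977). Theorem 3.7 follows the line of Katzenberger (1991) and Li et al. (2022) on slow motion along a manifold of equilibria.

## 2 The method

### 2.1 Preliminaries

Write $z=(x,y)$, $w=(x,y,\theta)$, $v=y-\theta$ and $a=1/\gamma$. Functions and vector fields of $z$ are also viewed as functions of $w$, the vector fields having zero $\theta$-component. Put

$$H=\nabla^2_{yy}G,\qquad G_{xy}=(\nabla^2_{yx}G)^\top,\qquad B=[\,G_{xy}^\top\ \ H\,],$$

so that $B$ is the Jacobian of $\nabla_yG$. We measure progress by the squared KKT residual of (1),

$$\mathcal R_F(z)=|\nabla_yG(z)|^2+\min_u|\nabla F(z)+B(z)^\top u|^2 .$$

### 2.2 A unified form of the two algorithms

Let

$$\ell_i(w)=g_i(x,y)-g_i(x,\theta)-\tfrac a2|v|^2,\qquad \ell=\tfrac1n\textstyle\sum_i\ell_i,\qquad P=\operatorname{diag}(cI,cI,-I).$$

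At iteration $k$, agent $i$ computes a stochastic gradient $\hat D_i^k$ of $\ell_i+\mu_kf_i$ at $w_i^k$, using the same sample of $g_i$ at $y$ and at $\theta$. It then updates

$$w_i^{k+1}=\textstyle\sum_jW_{ij}\,(w_j^k-\lambda PD_j^k).$$

- **SUN-DSBO-SE** uses $D_i^k=\hat D_i^k$.
- **SUN-DSBO-GT** uses $D_i^k=\sum_jW_{ij}(D_j^{k-1}+\hat D_j^k-\hat D_j^{k-1})$, with $D^{-1}=\hat D^{-1}=0$.

These are Algorithms 1 and 2 of Ma et al. with $\lambda_\theta=\lambda$ and $\lambda_x=\lambda_y=c\lambda$. All agents start at a common point $w^0$, and bars denote averages over agents.

Unless stated otherwise we use their step size $\lambda=c_\theta\sqrt{n/K}$ and their *decaying* schedule $\mu_k=\mu_0(k+1)^{-p}$. We also consider the *frozen* schedule $\mu_k\equiv\mu_0K^{-p}$. By rescaling $F$ we may take $\mu_0\le1$.

## 3 Theoretical analysis

### 3.1 General assumptions

**Assumption 3.1 (Setting of Ma et al.).**

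- $F\ge\underline F$. Each $f_i$ is $L_1$-smooth, each $g_i$ is $L_2$-smooth, and $\gamma<1/(2L_2)$.
- Samples are independent across agents and iterations. They give unbiased gradients of bounded variance.
- $W$ is symmetric and doubly stochastic, with $\rho=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$.
- For SE only, the dissimilarities $\nabla f_i-\nabla F$ and $\nabla g_i-\nabla G$ are bounded.

Throughout, $0<c<1/5$. This contains the range of ratios allowed in their theorems.

**Assumption 3.2 (Regularity of order $\nu\in(0,1]$).** Each $f_i$ is Lipschitz, $\nabla^2G$ is $\nu$-Hölder, and for some $m>0$,

$$|\nabla G(x,y)-\nabla G(x,y')|\ge m|y-y'|\qquad\text{for all }x,y,y'. \tag{2}$$

Condition (2) involves the full gradient and implies $BB^\top\succeq m^2I$. It holds under strong convexity. It also holds for proximal lower levels $G=g(y)+\frac m2|y-x|^2$ with any smooth nonconvex $g$.

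The last assumption is used only for Theorem 3.7.

**Assumption 3.3 (Smooth data).** Each $g_i$ has bounded derivatives of every order $\ge2$, and the dissimilarities are bounded. The gradient sampling errors are bounded almost surely. The error for $g_i$ is Lipschitz in $z$, uniformly in the sample.

### 3.2 Theoretical results

**Results below the critical exponent.**

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, let $0<p<1/2$, and put $\underline\mu=\mu_0K^{-p}$. For both variants, both schedules and all $K\ge K_0$,*

$$\frac1K\sum_{k<K}\mathbb E\,\mathcal R_F(\bar z^k)\le C\Big(\underline\mu^{2\nu}+\frac{(nK)^{-(1+\nu)/4}}{\underline\mu}\Big).$$

*The constant $C$ is independent of $n$, $W$, $\mu_0$ and the dimensions. Both $C$ and $K_0$ are uniform over bounded sets of starting points. In particular, the average tends to zero when $p<(1+\nu)/4$.*

**Corollary 3.5.** *Take $\nu=1$, $p=1/6$ and $\mu_0=n^{-1/6}$. The bound becomes $O((nK)^{-1/3})$. For small $\epsilon$, a uniformly chosen iterate satisfies $\mathbb E\mathcal R_F\le\epsilon^2$ after $O(n^{-1}\epsilon^{-6})$ iterations. If $G(x,\cdot)$ is uniformly strongly convex, the same complexity holds for $\mathbb E|\nabla\Phi|^2\le\epsilon^2$, where $\Phi(x)=F(x,y^*(x))$.*

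**Results at and above the critical exponent.**

**Theorem 3.6.** *Fix $\nu\in(0,1]$, $p\ge(1+\nu)/4$, and any admissible $\gamma,c,c_\theta,\mu_0,n,W$. There is a problem, independent of $K$, that satisfies Assumptions 3.1 and 3.2 and has scalar $x$ and $y$, identical agents, a strongly convex lower level and additive Gaussian noise. On this problem, for both variants,*

$$\Pr\Big(|\Phi'(\bar x^k)|\ge\tfrac13\ \text{ and }\ \mathcal R_F(\bar z^k)\ge\tfrac1{10}\ \text{ for all }k_0\le k\le K\Big)\to1\qquad(K\to\infty)$$

*in each of the following cases, where $y^0=\theta^0=0$:*

1. *the frozen schedule, with $x^0=-1$ and $k_0=0$;*
2. *the decaying schedule, with a suitable $x^0=x_K^0\in(-\pi/2,-1]$ and $k_0=\lfloor(K-1)/2\rfloor$.*

Thus, for $p>0$, the averaged residual vanishes on every problem of the class, uniformly over bounded sets of starts, if and only if $p<(1+\nu)/4$. Any $p>1/4$ is at least $(1+\nu)/4$ for some $\nu>0$. So $1/4$ cannot be raised under Assumption 3.1 alone, even for the best iterate in the second half of the run.

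In case 2 the start is chosen so that the barrier is met after the large early weights have decayed. We claim nothing about the first half of that run.

**Results on the implicit objective.** Let $M=(I-W)^\dagger W$ and define

$$\mathcal D(z)=\frac1{2n}\sum_{i,j}M_{ij}\langle\nabla_yg_i(z),\nabla_yg_j(z)\rangle,\qquad \Sigma(z)=\frac1{n^2}\sum_i\operatorname{Cov}\nabla_yg_i(z;\xi).$$

When $W\succeq0$, the function $\mathcal D$ is a nonnegative, network-weighted gradient dissimilarity. For fixed $z$, let $(r,u)$ have the stationary law of the damped oscillator

$$dr=u\,dt,\qquad du=-(Sr+Tu)\,dt+\Sigma^{1/2}d\mathsf B_t. \tag{3}$$

Here $\mathsf B$ is a Brownian motion, and

$$S=c\big(H^2+(1-c)G_{xy}^\top G_{xy}\big)\succ0,\qquad T=(1+c)H+(1-c)aI\succ0.$$

Define $\mathcal N(z)$ by requiring, for every direction $e$,

$$\langle\mathcal N,e\rangle=\mathbb E\Big\langle u,\ (\partial_eB)\big(c(1-c)G_{xy}r,\ cHr+\tfrac{1+c}2u\big)\Big\rangle .$$

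Set $\mathbf b=\iota\nabla\mathcal D-\mathcal N$, where $\iota=1$ for SE and $\iota=0$ for GT. Let $\mathcal M=\{\nabla_yG=0,\ \theta=y\}$. Finally, let $Q(z)$ be the matrix, constructed in Lemma B.1, that converts Euclidean gradients into gradients on $\mathcal M$ for the metric $P^{-1}$.

**Theorem 3.7.** *Let Assumptions 3.1–3.3 hold, with the decaying schedule.*

*(a) If $p\ge1/2$ and $w^0\in\mathcal M$, then $\max_{k\le K}\mathbb E|\bar w^k-w(\lambda^2k)|\to0$ as $K\to\infty$, where*

$$\dot w=-Q\big[\alpha(t)\nabla F+(1-c)\mathbf b\big],\qquad w(0)=w^0.$$

*Here $\alpha(t)=\mu_0t^{-1/2}$ if $p=1/2$, and $\alpha=0$ if $p>1/2$.*

*(b) Suppose that on $\mathcal M$ we have $\Sigma=\frac{\sigma^2}nI$, and that either $\sigma=0$ or $H$ commutes with $G_{xy}^\top G_{xy}$. Then $\mathbf b=\nabla\Lambda$ on $\mathcal M$, where*

$$\Lambda=\iota\,\mathcal D-\frac{\sigma^2}{4n}\log\det\Big(H+\frac{1-c}{(1+c)\gamma}I\Big).$$

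*(c) In the situation of (b), fix a small step size $\lambda$, any $p>0$ and any start. Then*

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\,\mathcal R_\Lambda(\bar z^k)\le C\sqrt\lambda .$$

The commutation condition holds for scalar $y$ and for proximal lower levels. Part (c) says that a long run approximately satisfies the KKT conditions of (1) with $\Lambda$ in place of $F$. It favors small $\mathcal D$ and a sharp lower level. Gradient tracking removes only the first preference.

## 4 Examples

We give two explicit instances of Theorem 3.7(c). Both have $f_i=\cos(x-\pi/4)$ and $y^*(x)=0$, so $|\Phi'(x)|^2=(1-\sin2x)/2$.

**Heterogeneity without noise.** Run SE with two agents, exact gradients, $g_{1,2}=\frac12y^2\pm\sin x\sin y$, and a matrix $W$ with second eigenvalue $\rho\in(0,1)$. Then $\Lambda(x,0)=\frac{\rho}{2(1-\rho)}\sin^2x$.

**Noise without heterogeneity.** Run either variant with $g_i(z;\xi)=\frac12y^2+\frac14\sin^2x\sin^2y+\xi y$, where $\xi$ is a random sign. Then $\Lambda(x,0)=-\frac1{4n}\log\big(1+\frac{1-c}{(1+c)\gamma}+\frac12\sin^2x\big)$.

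In both cases $\sin^22x\le C\mathcal R_\Lambda$. The long-run average of $\mathbb E|\Phi'(\bar x^k)|^2$ is therefore $\frac12+O(\lambda^{1/4})$ for every $p>0$.

## 5 Conclusion

The weight of SUN-DSBO may decay with any exponent below $(1+\nu)/4$, and with no larger one in the worst case. The obstruction comes from the unequal step sizes of $y$ and $\theta$. Indeed, if $c=1$, $\mu_k=0$ and $y^0=\theta^0$, induction gives $y_i^k=\theta_i^k$ and $x_i^k=x^0$ for all $k$. The main experiments of Ma et al. use $\lambda_y\ge\lambda_\theta$ and very small $p$, so our results do not conflict with them.

*Extensions.* We have not optimized the transient time $K_0$ or treated lower levels that violate (2). The critical exponent for the best iterate of an entire decaying run also remains open.

# Appendix

## A Proof sketch

**Main challenges.** The useful force has size $\mu$ and can be much smaller than the fluctuation $s=(nK)^{-1/4}$. A descent argument for $\Psi_\mu$ cannot detect it. Moreover, the multipliers of (1) are only Hölder continuous and cannot be differentiated.

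**Key steps.**

1. For Theorem 3.4, we group about $1/\lambda$ iterations into a block and follow a Fletcher function from block to block. It is insensitive, to first order, to motion across $\mathcal M$. Each block therefore costs $s^{1+\nu}$ instead of $s$.
2. For Theorem 3.6, we arrange that $\partial_xG(0,y)=-\eta|y|^{1+\nu}$. Since $\theta$ fluctuates more than $y$, the update of $x$ acquires a bias of order $s^{1+\nu}$ near $x=0$.
3. For Theorem 3.7, a quadratic corrector isolates the bias exactly.

We do not rely on the theorems of Ma et al. Their Lyapunov argument bounds $1+1/\delta_k$ by $2$, although $\delta_k$ has the order of the step size. Lemma B.3 proves independently the estimate we need.

## B Proofs of Theorem 3.4 and Corollary 3.5

### B.1 Notations

The constants $C,\beta>0$, and those in $O(\cdot)$ and $\asymp$, are independent of $n,W,\mu_0,K$ and the dimensions. A constant $C'$ may depend on everything except $K$. We take $K$ large and continue the run to time $2K$ with unchanged parameters.

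Both variants satisfy $\bar D^k=\frac1n\sum_i\hat D_i^k$. Hence

$$\bar w^{k+1}=\bar w^k-\lambda P(d_k+e_k+\xi_k),\qquad d_k=\nabla(\ell+\mu_kF)(\bar w^k). \tag{4}$$

Here $\xi_k$ is the averaged sampling error, a martingale difference with $\mathbb E|\xi_k|^2\le C/n$, and

$$e_k=\tfrac1n\textstyle\sum_i\nabla(\ell_i+\mu_kf_i)(w_i^k)-d_k .$$

For a tuple $u=(u_i)$, put $\tilde u_i=u_i-\bar u$ and $\|u\|^2=\frac1n\sum_i|u_i|^2$. Then $|e_k|\le C\|\tilde w^k\|$. Unrolling the updates gives

$$\|\tilde w^k\|\le\lambda\sum_{j<k}\rho^{k-j}\|\tilde D^j\|,\qquad\text{and for GT}\quad \|\tilde D^k\|\le\sum_{j\le k}\rho^{k-j+1}\|(\hat D^j-\hat D^{j-1})^\sim\|. \tag{5}$$

Let $h(w)=(\nabla_yG(z),v)$, so that $\mathcal M=\{h=0\}$. Its Jacobian is $A(z)t=(Bt_z,\ t_y-t_\theta)$.

### B.2 Preliminary lemmas

**Lemma B.1.** *There are bounded, $\nu$-Hölder matrices $Q(z)=Q(z)^\top$ and $U(z)$ with*

$$P^{-1}Q+A^\top U=I,\qquad AQ=0,\qquad AU^\top=I .$$

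*The vector $\tau=Q\nabla F$ satisfies $\langle\tau,\nabla F\rangle\ge|\tau|^2$ and $\mathcal R_F\le|h|^2+C|\tau|^2$.*

*Proof.* The matrix $A$ has a bounded right inverse by (2). For $t\in\ker A$ we have $t_\theta=t_y$, so

$$\langle t,P^{-1}t\rangle=c^{-1}|t_x|^2+(c^{-1}-1)|t_y|^2\ge|t|^2 .$$

These two facts imply that $\begin{pmatrix}P^{-1}&A^\top\\A&0\end{pmatrix}$ has a uniformly bounded inverse, which we write as $\begin{pmatrix}Q&U^\top\\U&*\end{pmatrix}$. The inverse is Hölder because $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$.

For $t\in\ker A$ we have $\langle\nabla F,t\rangle=\langle P^{-1}\tau,t\rangle$. Taking $t=\tau$ proves the first inequality. Taking $t=(t_z,t_y)$ with $t_z\in\ker B$ bounds the projection of $\nabla F$ onto $\ker B$, which proves the second. ∎

For $d=\nabla(\ell+\mu F)(w)$, direct differentiation gives

$$(d_x,\ d_y+d_\theta)=\mu\nabla F+\nabla G(x,y)-\nabla G(x,\theta),\qquad d_y=\mu\nabla_yF+\nabla_yG(z)-av. \tag{6}$$

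In particular, for any $z'$ and any $t\in\ker A(z')$,

$$\langle t,\nabla\ell(w)\rangle=\int_0^1\big\langle[B(x,\theta+qv)-B(z')]\,t_z,\ v\big\rangle\,dq . \tag{7}$$

**Lemma B.2.** *Let $\mathcal E_\mu=2\Psi_0-\ell+\mu(F-\underline F)$ with $0\le\mu\le1$. Then $|\nabla\ell|\asymp|h|$ and $\mathcal E_0\asymp|h|^2$. Moreover, $\mathcal E_\mu$ is $C$-smooth, and*

$$|\nabla\mathcal E_\mu|\le C|d|,\qquad\langle\nabla\mathcal E_\mu,Pd\rangle\ge\beta|d|^2 .$$

*Proof.* The first equivalence follows from (2) and (6).

The function $\ell(z,\cdot)$ is smooth and $(a-L_2)$-strongly concave. Its maximum is $\Psi_0(z)$, and $\ell(z,y)=0$. Hence

$$\mathcal E_0=\Psi_0+(\Psi_0-\ell)\asymp|\nabla_\theta\ell(z,y)|^2+|\nabla_\theta\ell(z,\theta)|^2 .$$

The first gradient is $-\nabla_yG(z)$, and the difference of the two has norm $\asymp|v|$. This proves the second equivalence.

The maximizer $\theta^*(z)$ is Lipschitz and $\nabla\Psi_0=\nabla_z\ell(z,\theta^*)$, which gives smoothness. Since $L_2<a/2$,

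$$|\nabla\Psi_0-\nabla_z\ell|\le\sqrt{L_2^2+a^2}\,|\theta-\theta^*|\le\sqrt5\,|d_\theta| .$$

Now $\nabla\mathcal E_\mu=(d_z+2(\nabla\Psi_0-\nabla_z\ell),\,-d_\theta)$. Therefore $|\nabla\mathcal E_\mu|\le C|d|$ and

$$\langle\nabla\mathcal E_\mu,Pd\rangle\ge c|d_z|^2-2\sqrt5\,c|d_z||d_\theta|+|d_\theta|^2 .$$

This form is positive definite for $c<1/5$. ∎

**Lemma B.3.** *With $s=(nK)^{-1/4}$,*

$$\frac1K\sum_{k<2K}\mathbb E|d_k|^2\le Cs^2,\qquad\frac1K\sum_{k<2K}\mathbb E|e_k|^2\le\frac{C'}K .$$

*Proof.* Write $[u]^2=\frac1K\sum_{k<2K}\mathbb E\|u^k\|^2$. By (4), Lemma B.2 and monotonicity of $\mu_k$,

$$\mathbb E\,\mathcal E_{\mu_{k+1}}(\bar w^{k+1})\le\mathbb E\big[\mathcal E_{\mu_k}(\bar w^k)-\tfrac{\beta\lambda}2|d_k|^2+C\lambda|e_k|^2\big]+C\lambda^2/n .$$

Summing gives $[d]^2\le C(s^2+[\tilde w]^2)$.

For SE, bounded dissimilarity and variance give $[\tilde D]\le C'(1+[\tilde w])$.

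For GT and $j\ge1$, the difference $\hat D^j-\hat D^{j-1}$ consists of two sampling errors, a bounded term from the change of $\mu$, and a term $O(\|w^j-w^{j-1}\|)$. Also

$$\|w^j-w^{j-1}\|\le\|\tilde w^j\|+\|\tilde w^{j-1}\|+\lambda|d_{j-1}+e_{j-1}+\xi_{j-1}|.$$

The term $j=0$ has second moment at most $C'$.

For both variants, (5) now yields $[\tilde w]\le C'\lambda(1+[\tilde w]+\lambda[d])$. Combining this with the bound on $[d]$ gives $[\tilde w]\le C'\lambda$ and $[d]\le Cs$ for large $K$. ∎

The penalty displaces the iterates from $\mathcal M$ by $O(\mu)$. The next lemma removes this displacement.

**Lemma B.4.** *We have $|h(w)|\le C(|d|+\mu)$. There is a bounded, $\nu$-Hölder field $\omega(z)$, independent of $\mu$, such that*

$$|h(w-\mu\,\omega(z))|\le C(|d|+\mu^{1+\nu}).$$

*Proof.* The first bound follows from $|h|\le C|\nabla\ell|$. Put

$$u_0=-(BB^\top)^{-1}B\nabla F,\qquad h_1=(au_0-\nabla_yF,\ u_0),\qquad\omega=U^\top h_1 .$$

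If $|d|\ge\mu$, the second bound follows from the first. Otherwise $|v|\le C\mu$, and (6) gives $B^\top v=-\mu\nabla F+O(|d|+\mu^{1+\nu})$. Solving for $v$ and then using the second identity in (6), we obtain $h=\mu h_1+O(|d|+\mu^{1+\nu})$. Finally, $h(w-\mu\omega)=h(w)-\mu A\omega+O(\mu^{1+\nu})$ and $A\omega=h_1$. ∎

### B.3 Convergence analysis

**Step 1. Blocks.** Let $b=\lceil1/\lambda\rceil$, $k_j=jb$ and $J=\lceil K/b\rceil$. Then $1\le\lambda b\le2$ and $1/J\le Cs^2$. Define

$$\hat\mu_j=\mu_{k_j},\qquad\delta_j=\hat\mu_j-\hat\mu_{j+1},\qquad\Delta_j=\max_{k_j\le k\le k_{j+1}}|\bar w^k-\bar w^{k_j}|,\qquad\varepsilon_j=|d_{k_j}|+\Delta_j+\delta_j .$$

Sums over $k$ in Steps 1–3 run over $k_j\le k<k_{j+1}$. By (4) and Doob's inequality,

$$\mathbb E\Delta_j^2\le\frac Cb\sum_k\mathbb E(|d_k|^2+|e_k|^2)+\frac{C\lambda}n .$$

Throughout the block, endpoints included, $|d_k-d_{k_j}|\le C(\Delta_j+\delta_j)$. Hence $|d_k|\le C\varepsilon_j$, and $|d_{k_j}|^2\le\frac2b\sum_k|d_k|^2+C(\Delta_j+\delta_j)^2$. Lemma B.3 and $\sum_j\delta_j\le1$ now give

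$$\frac1J\sum_{j<J}\mathbb E\varepsilon_j^2\le Cs^2 . \tag{8}$$

For either schedule and each fixed $q>0$, monotonicity gives

$$\frac1J\sum_{j<J}\hat\mu_j^q\le\frac1J+C\Big(\underline\mu^q+\frac{\log K}K\Big)\le C(\underline\mu^q+s^2). \tag{9}$$

**Step 2. The Fletcher function.** Let $V=F-\langle U\nabla F,h\rangle$. The maps $\nabla F$, $A$ and $U\nabla F$ are bounded and $\nu$-Hölder. Freezing the multiplier at $w$, we find that for all $w,w'$,

$$V(w')-V(w)=\langle P^{-1}\tau(w),w'-w\rangle+O\big(|w'-w|^{1+\nu}+|w'-w|^\nu|h(w')|\big). \tag{10}$$

Put $\hat w_j=\bar w^{k_j}-\hat\mu_j\omega(\bar z^{k_j})$ and $\tau_j=\tau(\hat w_j)$. Then

$$\hat w_{j+1}-\hat w_j=-\lambda P\sum_k(d_k+e_k+\xi_k)+O\big(\hat\mu_j\min\{1,\varepsilon_j^\nu\}+\delta_j\big). \tag{11}$$

Note that $\mu\min\{1,\varepsilon^\nu\}\le\varepsilon+\mu^{1+\nu}$. With Lemma B.4, this shows that $|\hat w_{j+1}-\hat w_j|$ and $|h(\hat w_{j+1})|$ are both $O(\varepsilon_j+\hat\mu_j^{1+\nu})$. The remainder in (10), applied from $\hat w_j$ to $\hat w_{j+1}$, is therefore $O(\varepsilon_j^{1+\nu}+\hat\mu_j^{1+2\nu})$.

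**Step 3. Descent over a block.** Within block $j$, both $|\bar y^k-\bar\theta^k|$ and $|\bar w^k-\hat w_j|$ are $O(\varepsilon_j+\hat\mu_j)$. By (7) and Lemma B.1,

$$\langle\tau_j,d_k\rangle\ge\hat\mu_j|\tau_j|^2-C|\tau_j|(\varepsilon_j+\hat\mu_j)^{1+\nu}-C\delta_j .$$

The last term of (11), paired with $P^{-1}\tau_j$, produces errors of the same two types. The vector $\tau_j$ is bounded and known at time $k_j$, so $\mathbb E\langle\tau_j,\xi_k\rangle=0$. Applying Young's inequality to $|\tau_j|\hat\mu_j^{1+\nu}$ and to $|\tau_j||e_k|$ gives

$$\mathbb E[V(\hat w_{j+1})-V(\hat w_j)]\le-\frac{\hat\mu_j}2\mathbb E|\tau_j|^2+C\Big(\hat\mu_j^{1+2\nu}+\mathbb E\varepsilon_j^{1+\nu}+\delta_j+\frac1{\hat\mu_jb}\sum_k\mathbb E|e_k|^2\Big).$$

**Step 4. Summation.** We have $V(\hat w_0)\le\underline F+C$ and $V(\hat w_J)\ge\underline F-C(1+\varepsilon_{J-1}^{1+\nu})$. Also $\hat\mu_j\ge\underline\mu$ for $j<J$. Summing over $j$ and using (8), (9), Jensen's inequality and Lemma B.3,

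$$\frac1J\sum_{j<J}\mathbb E|\tau_j|^2\le C\Big(\underline\mu^{2\nu}+\frac{s^{1+\nu}}{\underline\mu}\Big)+\frac{C'}{K\underline\mu^2}.$$

The last term is $o(s^2/\underline\mu)$ because $p<1/2$.

For $k$ in block $j$, Lemmas B.1 and B.4 give

$$\mathcal R_F(\bar z^k)\le C\big(|\tau_j|^2+\hat\mu_j^{2\nu}+\varepsilon_j^{2\nu}+\varepsilon_j^2\big).$$

Average this using (8) and (9). The cases $s\le\underline\mu$ and $s>\underline\mu$ show that $s^{2\nu}\le\underline\mu^{2\nu}+s^{1+\nu}/\underline\mu$. Theorem 3.4 follows. ∎

The rate in Corollary 3.5 follows by substitution. Under strong convexity, the bounded Lipschitz matrix $[I,\,-G_{xy}H^{-1}]$ annihilates $B^\top$ and maps $\nabla F$ to $\nabla\Phi$ at $y=y^*(x)$. Since $|y-y^*(x)|\le C|\nabla_yG|$, we get $|\nabla\Phi(x)|^2\le C\mathcal R_F(z)$. ∎

## C Proof of Theorem 3.6

From now on constants may depend on $n$, $W$ and the dimensions. We first record a pathwise consequence of (5). Suppose the dissimilarities are bounded and all sampling errors up to some time are at most $\Gamma\ge1$. Then $\|(\hat D^k)^\sim\|\le C(\Gamma+\|\tilde w^k\|)$. For small $\lambda$, induction gives, up to that time,

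$$\|\tilde w^k\|\le C\lambda\Gamma,\qquad\|\tilde D^k\|+\|(\hat D^k)^\sim\|\le C\Gamma . \tag{12}$$

### C.1 Construction

Let $\chi$ be smooth, supported in the open unit disc, and equal to $1$ near the origin. Put

$$\varphi(x,y)=\chi(x,y)\,xy^2(x^2+y^2)^{(\nu-1)/2}.$$

Near the origin, $\varphi$ is homogeneous of degree $2+\nu$, and it is smooth elsewhere. Hence $\nabla^2\varphi$ is $\nu$-Hölder and $\|\nabla^2\varphi(z)\|\le C\min\{1,|z|^\nu\}$. Also $\nabla\varphi(x,0)=0$, and near the origin

$$\partial_x\varphi(x,y)=|y|^{1+\nu}+O(|x||z|^\nu). \tag{13}$$

With $h_0=a/4$, take noiseless $f_i=-\sin x$ and

$$g_i(z;\xi)=\tfrac{h_0}2y^2-\eta\varphi(z)+\xi y,\qquad\xi\sim N(0,\sigma^2).$$

We choose $\eta>0$ small, depending only on $a,c,\nu$. We choose $\sigma$ next, and then let $K\to\infty$.

For small $\eta$, the lower level is strongly convex and Assumptions 3.1 and 3.2 hold. Moreover $y^*\equiv0$ and $\Phi=-\sin x$. For $x\in[-1.2,0.1]$,

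$$|\Phi'(x)|\ge\tfrac13,\qquad\mathcal R_F\ge\frac{H^2\cos^2x}{H^2+G_{xy}^2}\ge\tfrac1{10}.$$

It suffices to confine $\bar x^k$ to this interval for $k_0\le k\le K$.

While $x\le-1$, all agents follow the same deterministic recursion $x\mapsto x+c\lambda\mu_k\cos x$. Each such map is an increasing bijection of $(-\pi/2,\pi/2)$ that moves points to the right. In case 2, define $x_K^0$ by pulling $-1$ back through the first $k_0$ maps. In both cases we then have $\bar x^{k_0}=-1$, and $\mu_k\le2^p\mu_0K^{-p}$ for $k\ge k_0$.

### C.2 Preliminary lemma

Put $X_k=(\bar y^k,\bar\theta^k)$, $\varsigma=\sigma\sqrt{\lambda/n}$ and $\psi(y,\theta)=|y|^{1+\nu}-|\theta|^{1+\nu}$. Let $\bar\xi_k$ be the average of the scalar samples. Equation (4) gives

$$X_{k+1}=(I-\lambda\mathsf A)X_k-\lambda\binom c1\bar\xi_k+\lambda\pi_k,\qquad\mathsf A=\begin{pmatrix}c(h_0-a)&ca\\-a&h_0+a\end{pmatrix}, \tag{14}$$

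where

$$|\pi_k|\le C\eta\min\{1,(|\bar x^k|+|X_k|)^\nu\}\,|X_k|+|e_k| .$$

The matrix $\mathsf A$ has positive trace and determinant $ch_0^2$. Hence $\|(I-\lambda\mathsf A)^j\|\le Ce^{-\beta\lambda j}$ for small $\lambda$. The constants in these two bounds depend only on $a,c,\nu$.

Extend the noise to negative times, and let $X_k^\circ$ be the stationary solution of (14) with $\pi_k=0$. Put $N=\lceil\lambda^{-1}\log^4K\rceil$.

**Lemma C.1.** *There is $\kappa=\kappa(a,c,\nu)>0$ such that the following holds with probability tending to one. For all $0\le k\le2K$, the samples have absolute value at most $\log K$, and $|X_k^\circ|\le\varsigma\log K$. For all $0\le k\le K$,*

$$\frac1N\sum_{j=k}^{k+N-1}\psi(X_j^\circ)\le-\kappa\,\varsigma^{1+\nu}.$$

*Proof.* The covariance of $X_k^\circ/\varsigma$ converges to the stationary covariance of the process $(Y,\Theta)$ solving $dX=-\mathsf AX\,dt-(c,1)^\top d\mathsf B_t$. The first two claims follow from Gaussian tail bounds.

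The combination $R=Y-c\Theta$ receives no noise and satisfies $\dot R=-ch_0(Y-\Theta)$. Stationarity of $\mathbb ER^2$ gives $\mathbb E[R(Y-\Theta)]=0$. Since $(1-c)(Y+\Theta)=2R-(1+c)(Y-\Theta)$,

$$\mathbb E\Theta^2-\mathbb EY^2=\frac{1+c}{1-c}\,\mathbb E(Y-\Theta)^2>0 .$$

The inequality is strict because $Y-\Theta$ receives noise with coefficient $1-c$. Both variables are centered Gaussians, so $\mathbb E\psi(Y,\Theta)=-2\kappa$ for some $\kappa>0$.

Let $\psi_K$ be $\psi$ composed with the projection onto the disc of radius $\log K$. Consider the Gaussian vector $(X_j^\circ/\varsigma)_{k\le j<k+N}$. Its correlations decay like $e^{-\beta\lambda|j-j'|}$, so its covariance has norm at most $C/\lambda$. The average of $\psi_K$ over its entries is a $CN^{-1/2}\log K$-Lipschitz function, with mean $-2\kappa+o(1)$.

An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 5.6). The average therefore exceeds $-\kappa$ with probability at most $e^{-\beta\log^2K}$. Take a union bound over $k$, and note that the projection is inactive when $|X_j^\circ|\le\varsigma\log K$. ∎

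### C.3 Trapping analysis

We have $\varsigma^{1+\nu}=\sigma^{1+\nu}c_\theta^{(1+\nu)/2}(nK)^{-(1+\nu)/4}$ and $p\ge(1+\nu)/4$. So we can fix $\sigma$, independently of $K$, such that

$$\mu_k\le\tfrac12\eta\kappa\,\varsigma^{1+\nu}\qquad(k\ge k_0). \tag{15}$$

We work on the event of Lemma C.1.

**Step 1. A priori bounds.** The agents are identical, so the terms linear in $\tilde w^k$ cancel in $e_k$. By (12), $|e_k|\le C(\lambda\log K)^{1+\nu}=o(\varsigma^{1+\nu})$. From (14),

$$|X_{k+j}-X_{k+j}^\circ|\le Ce^{-\beta\lambda j}|X_k-X_k^\circ|+C\max_{k\le i<k+j}|\pi_i| . \tag{16}$$

For small $\eta$, induction from time $0$ gives $|X_k|\le C\varsigma\log K$. The update of $\bar x$ is

$$\bar x^{k+1}-\bar x^k=c\lambda\Big[\mu_k\cos\bar x^k+\eta\big(\partial_x\varphi(\bar x^k,\bar y^k)-\partial_x\varphi(\bar x^k,\bar\theta^k)\big)+o(\varsigma^{1+\nu})\Big]. \tag{17}$$

Let $\varrho=\varsigma^{1+\nu/2}$. For $k\ge k_0$, every step has length $O(\lambda\varsigma\log K)=o(\varrho)$. Inside $[0,\varrho]$, a step has length $O(\lambda(\varsigma\log K)^{1+\nu})$, so $N$ such steps cover a distance $o(\varrho)$.

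**Step 2. The barrier.** Suppose that $k^*\le K$ is the first time at which $\bar x^{k^*}>\varrho$. By Step 1, the preceding $N$ iterates all lie in $[0,\varrho]$.

During these steps $|\pi_k|\le C(\varsigma\log K)^{1+\nu}$. By (16), the average of $|X_k-X_k^\circ|$ over them is $O(\varsigma\log^{-3}K)$. The function $\psi$ is $C(\varsigma\log K)^\nu$-Lipschitz on the relevant disc. Together with (13), this shows that the difference of derivatives in (17) has the same average as $\psi(X_k^\circ)$, up to $o(\varsigma^{1+\nu})$. Lemma C.1 and (15) now give

$$\bar x^{k^*}-\bar x^{k^*-N}\le c\lambda N\varsigma^{1+\nu}\big(-\tfrac12\eta\kappa+o(1)\big)<0 .$$

This contradicts $\bar x^{k^*-N}\le\varrho<\bar x^{k^*}$. Hence $\bar x^k\le\varrho$ for all $k\le K$.

**Step 3. No escape to the left.** If $\bar x^k\in[-1.2,-1.1]$, then (12) puts every $x_i^k$ in $(-\pi/2,-1)$, so $\bar x$ increases. Steps have length $o(1)$, and thus $\bar x^k\ge-1.2$ for $k_0\le k\le K$. ∎

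## D Proof of Theorem 3.7

### D.1 Notations

Under Assumption 3.3, the matrices $Q$ and $U$ have bounded derivatives of all orders. By (12), $\|\tilde w^k\|\le C\lambda$ for all $k$. Write $h_k=h(\bar w^k)$. Along the flow $\dot w=-U^\top h$ we have $\dot h=-h$, so

$$\operatorname{dist}(w,\mathcal M)\le C|h(w)|. \tag{18}$$

Let $\mathsf H(z)=\nabla^2\ell(x,y,y)$, and define two linear maps depending on $z$:

$$\mathsf G(q,v)=(G_{xy}v,\ q-av,\ -q+av+Hv),$$

$$\mathsf J(r,u)=-\big(c(1-c)G_{xy}r,\ c(Hr+u),\ cHr+u\big).$$

Let $\mathsf O(r,u)=(u,-Sr-Tu)$ be the drift of (3). It is Hurwitz because $S,T\succ0$. Substitution gives

$$\nabla\ell=\mathsf Gh+O(|h|^2),\qquad\mathsf H=\mathsf GA,\qquad-P\mathsf H\mathsf J=\mathsf J\mathsf O,\qquad A\mathsf J(r,u)=(-Sr-cHu,\ (1-c)u). \tag{19}$$

Since $A\mathsf J$ is invertible, $\mathcal A=AP\mathsf G$ is similar to $-\mathsf O$. These matrices depend smoothly on $B$, which ranges in a compact set where $S,T\succ0$. The solution operators of their Lyapunov equations therefore have bounded derivatives of all orders in $z$. In particular, $\mathcal N$ is bounded and Lipschitz.

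Let $\Sigma_P(z)$ be the covariance of $(0,c\zeta,\zeta)$ when $\zeta$ has covariance $\Sigma(z)$.

### D.2 Preliminary lemmas

**Lemma D.1.** *The quantity $E_k=(\mathbb E\,\mathcal E_0(\bar w^k)^2)^{1/2}\asymp(\mathbb E|h_k|^4)^{1/2}$ satisfies*

$$E_{k+1}\le(1-\beta\lambda)E_k+C\lambda(\mu_k^2+\lambda).$$

*Proof.* By (4) and Lemma B.2,

$$0\le\mathcal E_0(\bar w^{k+1})\le(1-\beta\lambda)\mathcal E_0(\bar w^k)+C\lambda(\mu_k^2+\lambda)-\lambda\langle\nabla\mathcal E_0(\bar w^k),P\xi_k\rangle .$$

Square and take expectations. The last term is conditionally centered and contributes at most $C\lambda^2E_k$. This is absorbed in the square of the claimed bound after enlarging $C$. ∎

In the next two lemmas, $\phi$ has bounded derivatives of every order $\ge1$, and $t=Q\nabla\phi$.

**Lemma D.2.** *There is a function $V$ with bounded derivatives of every order $\ge1$ such that*

$$V=\phi+O(|h|),\qquad P\nabla V=t+O(|h|),\qquad\langle\nabla V,P\nabla\ell\rangle=O(|h|^3),$$

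$$\tfrac12\operatorname{tr}(\nabla^2V\,\Sigma_P)=(1-c)\langle t,\mathcal N\rangle+O(|h|).$$

*Proof.* Let $V_1=\phi-\langle U\nabla\phi,h\rangle$. Then

$$\langle\nabla V_1,P\nabla\ell\rangle=\langle t,\nabla\ell\rangle-\langle h,\nabla(U\nabla\phi)P\nabla\ell\rangle .$$

By (7) and (19), this equals $\langle h,Yh\rangle+O(|h|^3)$ for a symmetric matrix $Y(w)$ that is bounded together with all its derivatives. Solve $\mathcal A^\top Z+Z\mathcal A=Y$. Take a smooth, compactly supported $\chi$ equal to $1$ near zero, and set

$$V=\phi+\chi(|h|^2)\big(\langle h,Zh\rangle-\langle U\nabla\phi,h\rangle\big).$$

Since $AP\nabla\ell=\mathcal Ah+O(|h|^2)$, the derivative of $\langle h,Zh\rangle$ along $P\nabla\ell$ is $\langle h,Yh\rangle+O(|h|^3)$. We therefore replace $Z$ by $-Z$ in the definition of $V$, so that the quadratic terms cancel. The first three properties follow. For $|h|$ bounded away from zero they are immediate from the derivative bounds.

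By the third property, the Hessian of $\langle\nabla V,P\nabla\ell\rangle$ vanishes on $\mathcal M$. There $\nabla\ell=0$ and $P\nabla V=t$, so

$$\nabla^2V\,P\mathsf H+\mathsf HP\,\nabla^2V+\partial_t\mathsf H=0 . \tag{20}$$

Let $\delta=\mathsf J(r,u)$, with $(r,u)$ stationary for (3), and put $\mathsf C=\mathbb E\delta\delta^\top$. By (19) and $\mathsf J(0,\zeta)=-(0,c\zeta,\zeta)$, we have $P\mathsf H\mathsf C+\mathsf C\mathsf HP=\Sigma_P$. Taking the trace of (20) against $\mathsf C$ yields

$$\operatorname{tr}(\nabla^2V\,\Sigma_P)=-\mathbb E\langle\delta,(\partial_t\mathsf H)\delta\rangle .$$

From $\mathsf H=\mathsf GA$ we compute

$$\tfrac12\langle\delta,(\partial_t\mathsf H)\delta\rangle=\big\langle\delta_y-\delta_\theta,\ (\partial_tB)(\delta_x,\tfrac12(\delta_y+\delta_\theta))\big\rangle .$$

Here $\delta_y-\delta_\theta=(1-c)u$ and $\frac12(\delta_y+\delta_\theta)=-(cHr+\frac{1+c}2u)$. The expectation of the right side is thus $-(1-c)\langle t,\mathcal N\rangle$. This proves the last property on $\mathcal M$. Both sides are Lipschitz, so (18) extends it to all $w$. ∎

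**Lemma D.3.** *For every $K$,*

$$\phi(\bar w^K)-\phi(w^0)=-\lambda\sum_{k<K}\big\langle t,\ \mu_k\nabla F+\lambda(1-c)\mathbf b\big\rangle(\bar w^k)+\mathsf M_K+\mathsf R_K .$$

*Here $\mathsf M$ is a centered martingale with increments $O(\lambda(|h_k|+\lambda+\mu_k))$, and*

$$|\mathsf R_K|\le C(|h_0|+|h_K|+\lambda^2)+C\lambda\sum_{k<K}\big(|h_k|^3+(\lambda+\mu_k)(\lambda+|h_k|)\big).$$

*Proof.* Expand $V(\bar w^{k+1})-V(\bar w^k)$ to second order using (4). The cubic remainder is $O(\lambda^3(1+|h_k|^3))$. By Lemma D.2, the first-order term in $d_k$ is $-\lambda\mu_k\langle t,\nabla F\rangle$, up to errors allowed in $\mathsf R_K$.

*Sampling error.* The same sample is used at $y$ and $\theta$. Hence $\xi_k=(0,\zeta,-\zeta)+O(|h_k|+\lambda+\mu_k)$, where $\zeta$ is bounded and has conditional covariance $\Sigma(\bar z^k)$. Since $t_y=t_\theta$, the vector $t$ is orthogonal to $(0,\zeta,-\zeta)$. The first-order term in $\xi_k$ is therefore a martingale increment of the stated size.

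The second-order term is $\frac{\lambda^2}2\operatorname{tr}(\nabla^2V\,\Sigma_P)$, plus a martingale increment $O(\lambda^2)$ and allowed errors. By Lemma D.2 it contributes $\lambda^2(1-c)\langle t,\mathcal N\rangle$.

*Disagreement.* It remains to treat $-\lambda\langle P\nabla V,e_k\rangle$, where

$$e_k=\tfrac1n\textstyle\sum_i\nabla^2\ell_i(\bar w^k)\,\tilde w_i^k+O(\lambda^2+\lambda\mu_k).$$

The updates give

$$\tilde w^k=-\lambda MP\tilde D^k-(I-W)^\dagger(\tilde w^{k+1}-\tilde w^k).$$

For GT they also give

$$\tilde D^k=(I-W)^\dagger\big[W(\hat D^{k+1}-\hat D^k)^\sim-(\tilde D^{k+1}-\tilde D^k)\big].$$

By (12), for both variants, $\tilde w^k=-\iota\lambda MP\hat D^k+(\vartheta^{k+1}-\vartheta^k)$ with $\|\vartheta^k\|\le C\lambda$.

The coefficients $\nabla^2\ell_i\,P\nabla V$ are bounded and change by $O(\lambda(1+|h_k|))$ per step. Summation by parts bounds the total contribution of the differences $\vartheta^{k+1}-\vartheta^k$ by $C\lambda^2+C\lambda^3\sum_k(1+|h_k|)$.

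For SE, $\hat D_j^k$ equals $\nabla\ell_j(\bar w^k)+O(\lambda+\mu_k)$ plus a bounded martingale difference. Up to allowed terms, the remaining contribution is $\lambda^2\langle P\nabla V,\nabla\Xi\rangle$, where

$$\Xi=\tfrac1{2n}\textstyle\sum_{i,j}M_{ij}\langle\nabla\ell_i,P\nabla\ell_j\rangle .$$

Because $M\mathbf 1=0$ and the dissimilarities are bounded, $\Xi$ and $\mathcal D$ are bounded together with all their derivatives. On $\{y=\theta\}$ we have $\nabla\ell_i=(0,\nabla_yg_i,-\nabla_yg_i)$, so $\Xi=-(1-c)\mathcal D$ there. The vector $t$ is tangent to this subspace. Hence

$$\langle P\nabla V,\nabla\Xi\rangle=-(1-c)\langle t,\nabla\mathcal D\rangle+O(|h|).$$

Collect the terms and replace $V$ by $\phi$ at the two endpoints. ∎

### D.3 Convergence analysis

**Part (a).** Here $\lambda^2K$ is constant, $\lambda\sum_{k<K}\mu_k\le C$ and $\sum_{k<K}\mu_k^2\le C\log K$. Since $E_0=0$, Lemma D.1 gives $\mathbb E|h_k|^4\le C(\lambda\log K)^2$.

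Apply Lemma D.3 to the coordinate functions. Uniformly in $k\le K$, up to an $L^1$ error $O(\lambda^{1/2}\log^{3/2}K)$,

$$\bar w^k=w^0-\sum_{j<k}\big[\lambda\mu_j\,Q\nabla F+\lambda^2(1-c)\,Q\mathbf b\big](\bar w^j).$$

The fields $Q\nabla F$ and $Q\mathbf b$ are bounded and Lipschitz. Moreover,

$$\sum_{j<K}\Big|\lambda\mu_j-\int_{\lambda^2j}^{\lambda^2(j+1)}\alpha\Big|\to0,\qquad\sum_{j<K}(\lambda\mu_j+\lambda^2)^2\to0 .$$

So the points $w(\lambda^2k)$ satisfy the same relation up to $o(1)$. Since $\sum_{j<K}(\lambda\mu_j+\lambda^2)\le C$, the discrete Gronwall inequality completes the proof.

**Part (b).** If $\sigma=0$, then $\mathcal N=0$ on $\mathcal M$. Otherwise $S$ and $T$ commute, and (3) splits into independent scalar oscillators. Thus $\mathbb E\,ur^\top=0$ and $\mathbb E\,uu^\top=\frac{\sigma^2}{2n}T^{-1}$. It follows that

$$\langle\mathcal N,e\rangle=\frac{(1+c)\sigma^2}{4n}\operatorname{tr}(T^{-1}\partial_eH)=\frac{\sigma^2}{4n}\,\partial_e\log\det T .$$

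The matrix inside the determinant in $\Lambda$ is $T/(1+c)$, so $\mathbf b=\nabla\Lambda$ on $\mathcal M$.

**Part (c).** The function $\Lambda$ is bounded together with all its derivatives, and $\mathbf b=\nabla\Lambda+O(|h|)$ by (18). Since $\mu_k\to0$, Lemma D.1 gives $\limsup_k\mathbb E|h_k|^4\le C\lambda^2$.

Take $\phi=\Lambda$ in Lemma D.3, take expectations and divide by $\lambda^2K$. The endpoint terms and all terms containing $\mu_k$ vanish as $K\to\infty$. We obtain

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\langle Q\nabla\Lambda,\nabla\Lambda\rangle(\bar w^k)\le C\sqrt\lambda .$$

Lemma B.1, applied with $\Lambda$ in place of $F$, turns this into the claimed bound on $\mathcal R_\Lambda$. ∎
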